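# Approximating Constrained Path Covering and Length-Bounded Flows in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The tasks of a transportation schedule must be covered at minimum cost by paths of acyclic networks, each path having a weight limit and at most $d$ tasks. Greedy and column generation methods compute such paths one at a time. We compute them in a few large batches. When a commodity may supply several paths, our randomized algorithm attains the ratio $(1+\epsilon)(1+\ln d)$ in time $m^{1+o(1)}\,\mathrm{poly}(1/\epsilon,\log N)$, where $m$ is the number of arcs and $N$ bounds the integer data. It meets one of the two limits exactly and exceeds the other by a factor of at most $1+\epsilon$. Meeting both requires essentially quadratic time unless $(\min,+)$-convolution can be computed in truly subquadratic time. The algorithm rests on an approximation scheme for the linear relaxation. Within the same time, this scheme gives a $(1-\epsilon)$-approximate maximum length-bounded flow in any directed graph, with no violation of the length bound. Solutions are returned in compressed form.

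**Keywords:** constrained path, set covering, column generation, length-bounded flow, almost-linear time.

## 1 Problem statement

In the Constrained Path Covering Problem (CPCP) of Alfandari [1], each commodity $k\in K$ has an acyclic graph $G^k$ with source $s^k$ and sink $t^k$, whose other nodes belong to a common set $V$ of $n$ tasks. Arcs have nonnegative integer costs and weights. An $s^k$–$t^k$ path is feasible if it has weight at most $b^k$ and at most $d^k$ tasks. One seeks feasible paths of minimum total cost that cover $V$. We write $m$ for the total number of arcs and $d=\max_k d^k$.

The greedy heuristic of [1] may select several paths of one commodity, and our integer covers have the same freedom. With only one path per commodity, feasibility is already NP-complete: take a task for each clause of a formula and a commodity with two paths for each variable.

The heuristic attains the ratio $(1+\epsilon)H(d)$, where $H(d)\le 1+\ln d$ is the harmonic number, by solving up to $n$ successive constrained path problems. Column generation [10] iterates in a similar way on the linear relaxation. We show that this long sequence of path computations can be avoided.

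We treat a more general linear program. Let $G$ be a directed graph with $m$ arcs, source $s$ and sink $t$. Arc $e$ has a cost $c_e$, a weight $w_e$ and secondary resource consumptions $g^1_e,\dots,g^r_e$, all nonnegative integers, and a capacity $u_e\in\{1,2,\dots,\infty\}$. It may be *labelled* by one task. Task $j$ has an integer demand $q_j\ge1$. The graph may have cycles, but **no labelled arc lies on a cycle**.

A *route* is an $s$–$t$ walk $P$ with $w(P)\le b$ and $g^i(P)\le Q_i$ for all $i$, where $b\ge0$ and $Q_i\ge1$ are integers. An *$\epsilon$-route* satisfies $w(P)\le b$ and $g^i(P)\le(1+\epsilon)Q_i$. For multipliers $x_P\ge0$ on routes, let $f_e(x)$ be the resulting flow on $e$. The *path program* is

$$\text{Min}\quad \sum_P c(P)\,x_P \tag{1}$$

$$\text{s.t.}\quad \sum_{e\text{ labelled }j} f_e(x)\ge q_j\qquad\text{for every task } j \tag{2}$$

$$f_e(x)\le u_e\qquad\text{for every arc } e. \tag{3}$$

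The number $r$ is fixed. Let $N$ bound $m$, $1/\epsilon$ and all integers in the input. The notation $\tilde O$ hides factors $(\epsilon^{-1}\log N)^{O(1)}$, and *almost-linear time* means $\tilde O(m^{1+o(1)})$. *High probability* means $1-N^{-c}$ for any prescribed constant $c$.

The walks of a solution may have total length much larger than $m$, so we return a *compact list*. This is a structure of size $\tilde O(m)$ that supports three operations in time $\tilde O(m)$:

- summing a given arc function along every walk;
- computing $f(x)$ for given multipliers;
- reporting all passages of chosen walks through chosen arcs, with extra time $\tilde O(1)$ per passage.

**Theorem 1.** *There is a randomized almost-linear-time algorithm with the following guarantee. If the path program is feasible, with value $LP$, then with high probability the algorithm returns a compact list of $\epsilon$-routes, with multipliers, that meets all demands, satisfies $f_e\le(1+\epsilon)u_e$ and costs at most $(1+\epsilon)LP$.*

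**Theorem 2.** *For feasible CPCP instances with reusable commodities, a cover of cost at most $(1+\epsilon)H(d)$ times the optimum can be computed as a compact list in almost-linear time, with high probability. Its paths have weight at most $b^k$ and at most $(1+\epsilon)d^k$ tasks. Alternatively, one may require at most $d^k$ tasks and weight at most $(1+\epsilon)b^k$. In particular, if only one kind of limit is imposed, it is not violated.*

**Theorem 3.** *Consider any directed graph with nonnegative integer lengths and capacities, and a bound $b$. An $s$–$t$ flow on walks of length at most $b$, which respects the capacities and has at least $1-\epsilon$ times the maximum value of such a flow, can be computed as a compact list in almost-linear time, with high probability.*

**Earlier work.** The running time stated in [1] is $O(|V||K||A|d^3)$, for graphs with $|A|$ arcs each. Ashvinkumar [2] recently gave a near-linear approximation algorithm for a single restricted shortest path. Even with a near-linear subroutine, the greedy heuristic takes time of order $nm$, and the method of Garg and Könemann [11] takes time of order $m^2$ for flows. Minimum chain cover, which has one graph and no limits, is solvable in almost-linear time [5].

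Maximum length-bounded flow is NP-hard to solve exactly [3]. Haeupler, Hershkowitz and Saranurak [13] approximate it in time $\tilde O(m\,\mathrm{poly}(b))$. The undirected algorithms of [12] avoid this dependence on $b$ but relax the length bound. Theorem 3 keeps the bound exact and depends on $b$ only polylogarithmically. We know of no earlier almost-linear bound for the problems of Theorems 1–3.

Our main external tool is the following result of van den Brand et al. [4], which builds on [7]: a minimum-cost flow on $M$ arcs, with integer capacities and demands bounded by $U$ and integer costs bounded by $C$ in absolute value, can be computed in time $M^{1+o(1)}\log U\log C$.

We also borrow several ideas. The outer loop uses Young's potential for mixed packing and covering [19]. The random counters are in the spirit of Morris [15]. Geometric classes of slack appear in distance-constrained routing [16]. Lemma 3 is a discrete form of dual averaging [17], and first-order methods with flow oracles are used for multicommodity flows in [6]. Moving sets of path indices by splitting and joining trees follows Cáceres [5].

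Section 2 shows that one limit has to be relaxed and reduces the three theorems to a batch subproblem. Section 3 solves this subproblem. Section 4 gives final remarks.

## 2 Complexity and approximation

The following reduction adapts the lower bound of Kociumaka and Polak [14] for hop-bounded paths.

**Proposition 1.** *Suppose that CPCP, with both limits exact, can be approximated within some finite ratio in time $m^{2-\tau}(\log N)^{O(1)}$ for a constant $\tau>0$. Then $(\min,+)$-convolution has a truly subquadratic algorithm.*

*Proof.* By [9] (problem MaxConv UpperBound), it suffices to decide, for integer sequences $A^1,A^2,A^3$ indexed by $0,\dots,n-1$, whether $A^1_{i_1}+A^2_{i_2}+A^3_{i_3}<0$ for some $i_1+i_2+i_3=n-1$.

Let $Z=1+3\max|A^h_i|$ and create tasks $v_{h,i}$. Commodity 1 has zero costs. It has arcs $(s^1,v_{1,0})$ and $(v_{h,i},v_{h,i+1})$ of weight $0$, and arcs $(v_{h,i},v_{h+1,0})$ of weight $A^h_i+Z(n-i)$, where $v_{4,0}=t^1$. Set $d^1=n+2$ and $b^1=Z(2n+1)-1$.

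Consider the path that leaves the three chains at $i_1,i_2,i_3$. The task limit says that $i_1+i_2+i_3\le n-1$. The weight limit then holds exactly when this is an equality and the three entries have negative sum.

Commodity 2 covers all tasks except $v_{1,0}$ at cost 0, and commodity 3 covers $v_{1,0}$ at cost 1. There are $O(n)$ arcs, and the optimum is 0 exactly when the answer is yes. □

We turn to the path program. We may assume that $\epsilon$ is below a small constant and that $1/\epsilon$ is an integer. It suffices to prove the theorems with $O(\epsilon)$ in place of $\epsilon$.

We first normalize the graph. By adding a new source and sink and deleting useless nodes, we ensure that no arc enters $s$ or leaves $t$, and that every node lies on an $s$–$t$ walk. We subdivide arcs so that each piece carries only a label, or only one secondary resource, or only a cost, a weight and a capacity. Each labelled arc then receives a parallel *twin* that carries nothing. The size remains $O(m)$, and we enlarge $N$ to exceed it.

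Fix a budget $C\ge\epsilon/N$. A flow $x$ on walks has *value* $\sum_P x_P$, and *loads*

$$L_0=\sum_e c_ef_e/C,\qquad L_e=f_e/u_e,\qquad L_j=\sum_{e\text{ labelled }j}f_e/q_j .$$

It is *admissible* if all its loads, including the task loads $L_j$, are at most 1.

**Definition 1.** *A system of scores consists of nonnegative arc functions $a^0,\dots,a^{r+1}$, at most one of which is nonzero on each arc. The score $a^0$ has a common value $a_j\le1$ on the arcs labelled $j$ and vanishes on unlabelled arcs. The other scores vanish on labelled arcs and on twins. For $0\le\alpha\le1/2$, let $\mathcal P(\alpha,B)$ be the set of $s$–$t$ walks with*

$$a^0(P)\ge1-\alpha,\qquad a^i(P)\le1+\alpha\quad(i\ge1),\qquad w(P)\le B .$$

*The batch subproblem asks for an admissible flow of maximum value on $\mathcal P(\alpha,B)$. This value is denoted by $\nu(\alpha,B)$.*

Every walk of $\mathcal P(\alpha,B)$ uses a labelled arc, so $\nu\le\sum_jq_j$. Removing its cycles loses no labelled arc and leaves a simple path of the same family. One unit of flow on a simple path has loads at most $N^4$. Hence

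$$\mathcal P(\alpha,B)\neq\emptyset\quad\Longrightarrow\quad N^{-4}\le\nu(\alpha,B)\le N^2. \tag{4}$$

**Proposition 2.** *Let $0<\eta\le1/4$ with $1/\eta=\tilde O(1)$, and let $\alpha+\eta\le1/2$, $\sigma\ge1$ and $B+\eta\sigma<b+1$. A randomized almost-linear-time algorithm always returns an admissible flow on $\mathcal P(\alpha+\eta,B+\eta\sigma)$, as a compact list. If*

$$\mathcal P(\alpha+\eta,B-\sigma)=\emptyset, \tag{5}$$

*then with high probability its value is at least $\nu(\alpha,B)/\Gamma$, where $\Gamma=\tilde O(1)$.*

The proof is given in Section 3. The error on the weight is a fraction of $\sigma$, which may be much smaller than $b$. By exhausting the lightest walks first, we can therefore keep the weight limit exact.

Let $U=\epsilon^{-1}\ln N$. The master algorithm builds up a flow $x$ from zero. Task $j$ is *active* while $L_j(x)<U$. Afterwards its labelled arcs are deleted, and only their twins remain. Put $y_0=\exp L_0$, $y_e=\exp L_e$, and $y_j=\exp(-L_j)$ for active $j$. Define

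$$Y^+=y_0+\sum_ey_e,\qquad Y^-=\sum_{j\text{ active}}y_j .$$

Arc $e$ has *price* $\pi_e=y_0c_e/C+y_e/u_e$. Its *reward* is $\rho_e=y_j/q_j$ if it is labelled $j$, and $0$ if it is unlabelled. For parameters $\lambda$ and $R$ we use the scores

$$a^0_e=\min\Big(1,\frac{\rho_e}{R}\Big),\qquad a^i_e=\frac{g^i_e}{Q_i}\quad(1\le i\le r),\qquad a^{r+1}_e=\frac{\pi_e}{(1+\epsilon)\lambda R}. \tag{6}$$

Prices only increase and rewards only decrease. So, for fixed $\lambda$ and $R$, **each family $\mathcal P(\alpha,B)$ only shrinks** as $x$ grows.

All these numbers are stored with $\tilde O(1)$ bits. We round $a^0$ up and $a^{r+1}$ down, and keep their updates monotone. The computed walks have $\tilde O(m)$ arcs, so rounding errors are absorbed in the $O(\epsilon)$ terms below.

Set $k_0=\lceil\log_2(b+2)\rceil$, $\ell=\lceil6\log_2N\rceil+1$, $\eta=\epsilon/(k_0\ell)$ and $\Theta=\lceil4U\Gamma/\epsilon\rceil$.

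**Algorithm 1: master algorithm for budget $C$**

**Begin**

Set $x\leftarrow0$. While some task is active, perform the following *phase*.

1. Set $\lambda\leftarrow(1+\epsilon)Y^+/Y^-$.
2. For each power $R$ of $1+\epsilon$ in $[\exp(-U)/(2N),N]$, for $k=k_0-1,\dots,0$, for $i=\ell-1,\dots,0$, repeat $\Theta$ times:
   - obtain a flow $\Delta$ from Proposition 2, with $\alpha=(k\ell+i)\eta$, $\sigma=2^{k+1}$ and $B=b+1-2^k+i\eta\sigma$;
   - set $x\leftarrow x+\epsilon\Delta$, and update the graph and the scores.
3. If some task is active and $Y^+/Y^-\le\lambda$, stop with failure.

Output $x/U$.

**End.**

In every call, $\alpha+\eta\le\epsilon$ and $B+\eta\sigma\le b+1-2^{k-1}$. Since weights are integers, all walks added to $x$ are $\epsilon$-routes.

**Proposition 3.** *All loads of $x$ remain at most $(1+O(\epsilon))U\le2U$, and there are $O(U/\epsilon)$ phases.*

*Proof.* Task loads never exceed $U+\epsilon$. The ratio $Y^+/Y^-$ never decreases, so by (6) each added walk satisfies

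$$\pi(P)/Y^+\le(1+O(\epsilon))\,\rho(P)/Y^-$$

at the time it is added. An increment $\Delta'=\epsilon\Delta$ changes every load by at most $\epsilon$. It therefore raises $\ln Y^+$ by at most $(1+\epsilon)\pi(\Delta')/Y^+$, and lowers $\ln Y^-$ by at least $(1-\epsilon)\rho(\Delta')/Y^-$.

Thus $\ln Y^++\chi\ln Y^-$ never increases, for a suitable $\chi=1+O(\epsilon)$. Initially it is at most $(1+\chi)\ln N$. While a task is active we have $Y^-\ge\exp(-U)$, so

$$\ln Y^+\le\chi U+(1+\chi)\ln N=(1+O(\epsilon))U .$$

This bounds $L_0$ and every $L_e$, and the last increment adds at most $\epsilon$.

While a task is active, $Y^+/Y^-$ lies in $[1/N,\exp(3U)]$. It grows by a factor of at least $1+\epsilon$ in every phase but the last. □

**Proposition 4.** *If the path program has a solution of cost at most $C$, then with high probability Algorithm 1 does not fail.*

*Proof.* There are $\tilde O(1)$ calls to Proposition 2. We may assume that each call satisfying (5) achieves its guarantee.

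Fix a phase and a value of $R$. We show by downward induction on $k$ that $\mathcal P(k\ell\eta,\,b+1-2^k)$ is empty once index $k$ has been processed. For $k=k_0$ this holds from the start, because the weight bound is negative. For $k<k_0$, the statement for $k+1$ gives (5) in all calls with index $k$, since $B-\sigma\le b+1-2^{k+1}$.

For $0\le i\le\ell$, write

$$\mathcal P_i=\mathcal P\big((k\ell+i)\eta,\ b+1-2^k+i\eta\sigma\big).$$

Let $\nu_i$ be the maximum value of an admissible flow on $\mathcal P_i$ just after the calls with index $i$. For $i=\ell$, take this value just before the calls with index $\ell-1$.

Since families shrink, the calls with index $i$ add a flow of value at least $\Theta\epsilon\nu_i/\Gamma\ge4U\nu_i$. All its walks belonged to $\mathcal P_{i+1}$ before these calls, and its loads are at most $2U$. Its value is therefore at most $2U\nu_{i+1}$. Hence $\nu_i\le\nu_{i+1}/2$, and $\nu_0\le2^{-\ell}N^2<N^{-4}$. By (4), $\mathcal P_0$ is empty, which completes the induction.

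At the end of the phase, $\mathcal P(0,b)$ is thus empty for every $R$. A route with $\rho(P)>0$ and $\pi(P)\le\lambda\rho(P)$ would belong to this family for the value $R$ such that $R\le\rho(P)<(1+\epsilon)R$. So no such route remains.

Suppose that a task is still active. Take a solution $x^*$ of cost at most $C$, and replace deleted arcs by their twins. Then $\pi(x^*)\le Y^+$ and $\rho(x^*)\ge Y^->0$. Some route therefore has $\rho(P)>0$ and $\pi(P)/\rho(P)\le Y^+/Y^-$. It follows that $Y^+/Y^->\lambda$. □

*Proof of Theorem 1.* A minimal optimal solution on simple paths has value at most $\sum_jq_j$, so $LP\le N^4$. Run Algorithm 1 for all budgets $C=(1+\epsilon)^i\epsilon/N\le2N^4$, $i\ge0$, and keep the smallest one that succeeds. Its output meets all demands and has loads at most $1+O(\epsilon)$.

If $i>0$, Proposition 4 gives $C\le(1+\epsilon)LP$. If $i=0$, the walks of positive cost have total value at most $2\epsilon/N$, and each contains at most $N$ labelled arcs. Discarding them and dividing by $1-2\epsilon$ gives a solution of cost zero. In both cases, every task load in the normalized graph lies in $[1,2]$. □

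*Proof of Theorem 2.* Take the disjoint union of the graphs $G^k$ and replace each task node by a labelled arc. All demands are 1 and all capacities are infinite. With $b=\max_kb^k$, join a common source to $s^k$ by an arc of weight $b-b^k$, and join every $t^k$ to a common sink.

The number of tasks is the only secondary resource. Scale it in each commodity so that its limit becomes $Q=\lceil m/\epsilon\rceil$, and round consumptions down. This changes the consumption of a path by at most $\epsilon Q$. The two limits can exchange roles in this construction, and a zero limit is handled by deleting arcs. The value $LP$ is at most the optimum of CPCP.

Let $x$ be the solution of Theorem 1, and let $T$ be a sufficiently large multiple of $\epsilon^{-2}\log N$. Round each $Tx_P$ independently to a neighbouring integer, preserving its mean. By Chernoff bounds, with high probability every task receives between $(1-\epsilon)T$ and $3T$ labelled passages. By Markov's inequality, the cost is at most $1+\epsilon$ times its mean with probability $\Omega(\epsilon)$. Both events can be checked, so $\tilde O(1)$ trials suffice.

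Now list the labelled passages of the retained paths. This gives an explicit set covering instance of size $O(nT)$. Its sets have at most $(1+O(\epsilon))d$ elements, and it has a fractional cover of cost at most $(1+O(\epsilon))LP$.

On sets of size at most $d'$, the greedy cover costs at most $H(d')$ times any fractional cover [8]. With a heap it is computed in time $\tilde O(n)$. Finally, $H(\lfloor(1+O(\epsilon))d\rfloor)\le(1+O(\epsilon))H(d)$. □

Giving capacity 1 to the arcs entering the nodes $s^k$ yields the relaxation with one path per commodity, so Theorem 1 applies to that relaxation as well.

*Proof of Theorem 3.* Take $r=0$, zero costs, and the lengths as weights. Delete arcs of capacity zero and multiply the other capacities by $1/\epsilon$, so that a nonzero optimum is at least $1/\epsilon$. Add a new source, joined to $s$ by the only labelled arc. This arc lies on no cycle. Apply Theorem 1 with each demand $\lfloor(1+\epsilon)^i\rfloor$ up to the total capacity. Keep the largest demand that succeeds, and scale its flow down to satisfy the original capacities. □

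## 3 Approximation of the batch subproblem

We now prove Proposition 2. Coarse random counters keep track of the scores, which gives a network of size $\tilde O(m)$. A flow in this network must split in prescribed proportions, so it cannot be found by one ordinary flow computation. However, each walk rounds a counter up only $\tilde O(1)$ times. This lets us enforce the proportions approximately with $\tilde O(1)$ minimum-cost flows.

Throughout the section,

$$\xi=\frac{\eta}{100},\qquad \zeta=\frac{\xi}{b+1},\qquad \vartheta=\frac{\eta}{20},\qquad \frac1\delta=\Big\lceil\vartheta^{-2}\ln\frac{r+2}{\zeta}\Big\rceil .$$

### Random counters

A *state* is a pair $S=(v,X)$, where $v$ is a node and $X\in\{0,\delta,\dots,2\}^{r+2}$ is a vector of counters $X_0,\dots,X_{r+1}$. There are $D=(2/\delta+1)^{r+2}=\tilde O(1)$ such vectors. The initial state is $S_{\rm in}=(s,0)$, and the states at $t$ are *final*.

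A *move* $\mu=(S,e)$ follows an arc $e$ leaving $v$. The nonzero score of $e$, if any, is rounded at random to a neighbouring multiple of $\delta$, preserving its mean. The result is added to the corresponding counter, which is then truncated at 2.

Let $S^0_\mu$ and $S^1_\mu$ be the states reached by rounding down and up, and let $p_\mu$ be the probability of rounding up. If only one state can be reached, we put $p_\mu=0$ and omit $S^1_\mu$. There are $M=\tilde O(m)$ moves. An outcome $S^1_\mu$ strictly increases a counter, so such outcomes occur at most $J=2(r+2)/\delta$ times along a walk.

A final state is *accepting* if $X_0\ge1-\alpha-\eta/4$ and $X_i\le1+\alpha+\eta/4$ for all $i\ge1$.

A *run* goes from $S_{\rm in}$ to a final state in a bounded number of moves. Each move may depend on everything that happened earlier. Given this past, it rounds up with probability exactly $p_\mu$ on a labelled arc, and at least $p_\mu$ on an unlabelled arc. A run is *misleading* if it is accepted although its walk has $a^0(P)<1-\alpha-\eta/2$, or $a^i(P)>1+\alpha+\eta/2$ for some $i\ge1$.

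**Lemma 1.** *Any run is misleading with probability at most $\zeta$. A run that follows a fixed walk of $\mathcal P(\alpha,B)$, with the exact probabilities $p_\mu$, is rejected with probability at most $\zeta$.*

*Proof.* The unbiased rounding $I$ of a score $a$ satisfies $|I-a|\le\delta$ and has variance at most $\delta a$. Hence

$$\mathbb E\exp\big(\pm\vartheta(I-a)/\delta\big)\le\exp(\vartheta^2a/\delta).$$

With the minus sign, this remains true if rounding up is made more likely.

For one counter, let $A$ be the sum of the scores so far, and let $\hat X$ be the untruncated sum of their roundings, including those that do not affect the state. In the cases just described, $\exp\big((\pm\vartheta(\hat X-A)-\vartheta^2A)/\delta\big)$ is a supermartingale. So, at the end of the run, each of

$$\hat X\ge(1-\vartheta)A-\vartheta,\qquad \hat X\le(1+\vartheta)A+\vartheta$$

fails with probability at most $\exp(-\vartheta^2/\delta)\le\zeta/(r+2)$. Only the second bound needs exact probabilities.

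Since $\vartheta=\eta/20$, the second bound for counter 0 and the first bound for the other counters exclude a misleading run. The opposite bounds make a walk of $\mathcal P(\alpha,B)$ accepted. □

### Dynamic programming on the weight

On final states, set $W=0$ if the state is accepting and $W=b+1$ otherwise. Given values of $W$ on the other states, the *reduced weight* of a move $\mu=(S,e)$ is

$$\bar w_\mu=w_e+(1-p_\mu)W(S^0_\mu)+p_\mu W(S^1_\mu)-W(S). \tag{7}$$

**Lemma 2.** *In time $\tilde O(m)$ one can compute $W$, and a standard move at each non-final state, such that:*

(i) *all reduced weights are nonnegative;*

(ii) *$W(S^1_\mu)\ge W(S^0_\mu)$ for every move with two outcomes on an unlabelled arc;*

(iii) *following standard moves from any state reaches a final state without repeating a state, with total reduced weight at most $\xi$.*

*Proof.* Start with $W=+\infty$ on non-final states and iterate the update

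$$W(S)\leftarrow\min_{\mu=(S,e)}\big\lfloor w_e+(1-p_\mu)W(S^0_\mu)+p_\mu W(S^1_\mu)\big\rfloor ,$$

where the brackets round down to a multiple of $\xi/M$. The iterates are nonincreasing and nonnegative. They become finite because every node reaches $t$, so they stabilize. Each iterate is nondecreasing in $X_1,\dots,X_{r+1}$, since the final values and the transitions are. The limit satisfies (i) and (ii).

To compute the limit quickly, group the states into blocks with the same counter vector and the same strongly connected component of $G$. Process the blocks by decreasing counter sum, and then in reverse topological order of the components. An outcome that leaves a block enters a block already processed. An outcome that stays in the block is of the form $S^0_\mu$ for an unlabelled arc, because no labelled arc lies on a cycle.

Within a block, proceed as in Dijkstra's algorithm. The tentative value of a state is the minimum of the update over the moves whose outcomes are all settled. Settle a state of least tentative value $\omega$.

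To justify this step, we check by induction that all iterates are at least $\omega$ on the unsettled states of the block. A move whose outcomes are settled gives at least $\omega$, by the choice of $\omega$. For any other move, $S^0_\mu$ is unsettled. Both outcomes then have iterate at least $\omega$, by induction and monotonicity, and so does the move.

Declare standard the move that settles a state. Its outcomes were settled earlier and its reduced weight is below $\xi/M$. This proves (iii). □

From now on assume (5). For a run with walk $P$ and final state $S_{\rm f}$, define

$$Z=\frac{w(P)+W(S_{\rm f})-(B-\sigma)}{\sigma},\qquad Z_0=\frac{W(S_{\rm in})-(B-\sigma)}{\sigma}.$$

Telescoping gives

$$\mathbb EZ=Z_0+\mathbb E[\text{total reduced weight}]/\sigma, \tag{8}$$

where (7) is evaluated with the probabilities that the run actually uses.

A rejected run has $Z\ge0$, since $B<b+1$. By (5), so does an accepted run that is not misleading. In all cases $Z\ge-(b+1)$. Lemma 1 therefore gives

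$$\mathbb E\max(-Z,0)\le\xi. \tag{9}$$

Applying (8) and (9) to the run of standard moves shows that $Z_0\ge-2\xi$.

A run along a fixed walk of $\mathcal P(\alpha,B)$, with exact probabilities, has $\mathbb EZ\le1+\xi$ by Lemma 1. Its expected total reduced weight is thus at most $\beta\sigma$, where

$$\beta=1+\xi-Z_0\le1+3\xi. \tag{10}$$

### Convex minimization over flows

**Lemma 3.** *Let $\mathcal Z\ne\emptyset$ be the set of source–sink flows of integer value $F\ge2$ in a network with $M'$ arcs and integer capacities at most $F$. Let $\Phi$ be a convex function whose subgradients $g$ satisfy $|g_o|\le\kappa_o$ on every arc $o$, and let $0<\theta\le1/2$. One can find $z\in\mathcal Z$ such that*

$$\Phi(z)\le\Phi(z^*)+4\theta\,\kappa\cdot z^*+2\|\kappa\|_1\qquad\text{for all }z^*\in\mathcal Z .$$

*This takes $O(\theta^{-2}\log F)$ subgradient evaluations and as many minimum-cost flows, each on $O(M'\theta^{-1}\log F)$ arcs.*

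*Proof.* Define breakpoints $t_0=0$ and $t_{i+1}=t_i+1+\lfloor\theta t_i\rfloor$. They pass $F$ after $I=O(\theta^{-1}\log F)$ steps. Let $\varphi$ be the continuous function with $\varphi(0)=0$ and slope $2i$ on $[t_i,t_{i+1}]$. For a cost vector $v$, put

$$\Psi(v)=\min_{z\in\mathcal Z}\Big(v\cdot z+\sum_o\kappa_o\varphi(z_o)\Big).$$

This is a minimum-cost flow problem with one parallel arc per linear piece.

Let $z$ be a minimizer. By duality, node potentials give reduced costs $\bar v$ such that each $z_o$ minimizes $\psi_o(y)=\bar v_oy+\kappa_o\varphi(y)$ on its capacity interval. As $y$ moves away from $z_o$ in either direction, $\psi_o$ does not decrease. After the first breakpoint, which is at distance at most $1+\theta z_o$, it increases at rate at least $2\kappa_o$. So, whenever $|v'_o|\le2\kappa_o$,

$$\psi_o(y)+v'_oy\ \ge\ \psi_o(z_o)+v'_oz_o-2\kappa_o(1+\theta z_o).$$

Take $v'=g+2\theta\kappa$, where $g$ is a subgradient of $\Phi$ at $z$. Since $(\bar v-v)\cdot z$ is constant on $\mathcal Z$, summing over the arcs gives

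$$\Psi(v+g+2\theta\kappa)\ge\Psi(v)+g\cdot z-2\|\kappa\|_1. \tag{11}$$

Start from $v=0$ and perform the update $v\leftarrow v+g+2\theta\kappa$ a total of $T=\lceil I/\theta\rceil$ times. Call the successive minimizers $z^\tau$ and the subgradients $g^\tau$. We have $\Psi(0)\ge0$, and $\varphi(y)\le2Iy$ on $[0,F]$. Summing (11), and bounding the last value of $\Psi$ by its objective at $z^*$, yields

$$\sum_\tau g^\tau\cdot z^\tau-2T\|\kappa\|_1\le\sum_\tau g^\tau\cdot z^*+(2\theta T+2I)\,\kappa\cdot z^* .$$

By convexity, the average of the $z^\tau$ satisfies the claim. □

### The batch algorithm

By (4), we can try all powers of two $\hat\nu$ in $[N^{-4}/2,N^2]$ as guesses for $\nu(\alpha,B)$. Set

$$\Lambda=100/\eta^2,\qquad F=\lceil24\Lambda M/\xi\rceil=\tilde O(m),\qquad \gamma=\hat\nu/F .$$

We shall route $F$ *tokens*, each standing for $\gamma$ units of flow.

The *state network* has an arc from $S$ to each outcome of each move $\mu=(S,e)$, with capacity $\min(F,\lceil u_e/\gamma\rceil)$. Its source is $S_{\rm in}$, and the final states together form its sink.

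For a flow $z$, write $z^0_\mu$ and $z^1_\mu$ for its values on the outcome arcs of $\mu$, with $z^1_\mu=0$ if that arc is absent. Put $z_\mu=z^0_\mu+z^1_\mu$, and let $z(j)$ be the sum of $z_\mu$ over the moves on arcs labelled $j$. Define

$$h_\mu=\min\Big(\Lambda,\ \frac{\bar w_\mu}{\sigma}+\frac{\xi\hat\nu c_e}{C}\Big),$$

$$\Phi(z)=\sum_\mu h_\mu z_\mu+\Lambda\sum_\mu|z^1_\mu-p_\mu z_\mu|+\Lambda\sum_ja_j\max\big(z(j)-q_j/\gamma,\,0\big).$$

The subgradients of $\Phi$ are bounded on the two outcome arcs of $\mu$ by

$$\kappa^0_\mu=h_\mu+\Lambda(p_\mu+a^0_e),\qquad \kappa^1_\mu=h_\mu+\Lambda(1+a^0_e).$$

Both bounds are at most $3\Lambda$.

**Algorithm 2: batch for a guess $\hat\nu$**

**Begin**

1. Apply Lemma 3 to flows of value $F$ in the state network, with $\theta=\xi/(16\Lambda(J+2))$, and obtain $z$. Abandon the guess if there is no such flow or if $\Phi(z)>2F$.
2. Put $z'_\mu=0$ if $h_\mu=\Lambda$, and $z'_\mu=\max(z_\mu-2,0)$ otherwise. Set $y^0_\mu=(1-p_\mu)z'_\mu$ and $y^1_\mu=p_\mu z'_\mu$.
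3. Subtract flow around directed cycles until the support of $y$ is acyclic. Then let $y_\mu=y^0_\mu+y^1_\mu$, and let $p'_\mu=y^1_\mu/y_\mu$ when $y_\mu>0$.
4. Place $F$ tokens at $S_{\rm in}$, and process the non-final states in a topological order of the support of $y$.
   - Give the tokens of the current state to its moves in consecutive groups, filling each move $\mu$ up to $\lfloor y_\mu\rfloor$ tokens. Tokens left over are *stopped*.
   - For each move, draw a fresh uniform $\omega\in[0,1)$. Its $i$-th token goes to $S^1_\mu$ if $\lfloor ip'_\mu+\omega\rfloor>\lfloor(i-1)p'_\mu+\omega\rfloor$, and to $S^0_\mu$ otherwise.
   - For each task $j$, record the first $\lfloor q_j/\gamma\rfloor$ passages through arcs labelled $j$ as they are. Record all later ones on the twins, without altering the counters.
5. Keep the tokens whose recorded walks reach $t$ and belong to $\mathcal P(\alpha+\eta,B+\eta\sigma)$. Give each the multiplier $\gamma/(2D+2/\xi)$.

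**End.**

For each guess, Steps 4–5 are repeated $O(\eta^{-1}\log N)$ times. We return the flow of largest value, or the zero flow if none is found.

*Proof of Proposition 2.*

**Admissibility.** This part does not use (5). Give every token the value $\gamma$. Task loads are at most 1 by the recording rule. An arc $e$ has $D$ moves, each taken by at most $z'_\mu\le2u_e/\gamma$ tokens, so $L_e\le2D$. Only moves with $h_\mu<\Lambda$ are used, so

$$\xi\hat\nu\sum_\mu z'_\mu c_e/C\le\Phi(z)\le2F,$$

which gives $L_0\le2/\xi$. The scaling in Step 5 therefore makes the flow admissible.

**The objective.** Suppose that $\hat\nu\le\nu(\alpha,B)<2\hat\nu$, and take an admissible flow of value $\hat\nu$ on $\mathcal P(\alpha,B)$. Remove the cycles of its walks. On each resulting path, replace labelled arcs by twins until $a^0(P)\le2$. The path stays in the family, because $a^0_e\le1$ on every arc.

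Scale this flow by $1/\gamma$ and follow its paths with the exact probabilities. The expected traffic is a feasible flow $z^*$ of value $F$ in the state network. The last two sums of $\Phi(z^*)$ vanish. By (10) and the bound $L_0\le1$,

$$\Phi(z^*)\le(\beta+\xi)F .$$

Moreover, $\sum_\mu p_\mu z^*_\mu=\sum_\mu z^{*1}_\mu\le JF$ and $\sum_\mu a^0_ez^*_\mu\le2F$. Hence

$$\kappa\cdot z^*\le2F+2\Lambda JF+2\Lambda F\le2\Lambda(J+2)F .$$

Also $2\|\kappa\|_1\le12\Lambda M\le\xi F/2$. Lemma 3 now gives

$$\Phi(z)\le(\beta+2\xi)F\le2F, \tag{12}$$

so this guess is not abandoned.

**Few tokens are stopped.** Define the imbalance of $y$ as the sum, over non-final states, of the absolute difference between inflow and outflow, counting a supply $F$ at $S_{\rm in}$. The flow $z$ has imbalance zero. Step 2 creates an imbalance of at most

$$2\sum_\mu|z^1_\mu-p_\mu z_\mu|+2\sum_\mu(z_\mu-z'_\mu)\le\frac{2\Phi(z)}{\Lambda}+4M,$$

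and Step 3 does not change it.

Each outcome arc carries at most one token more than its $y$-value, and each move has room for at least $y_\mu-1$ tokens. So at most $4F/\Lambda+7M\le5F/\Lambda$ tokens are stopped.

**Few tokens lose much score.** Recording passages on twins lowers the total $a^0$-score of all tokens by at most

$$\sum_ja_j\big(\max(z(j)-q_j/\gamma,0)+1\big)\le2F/\Lambda+M\le3F/\Lambda .$$

Thus at most $6F/(\Lambda\eta)$ tokens lose more than $\eta/2$.

**Many tokens are light.** For the analysis, continue every stopped token by standard moves, with exact probabilities.

A cycle of the state network contains no outcome $S^1_\mu$ and no move on a labelled arc. Hence $p'_\mu\ge p_\mu$, with equality on labelled arcs. Given the past, each token taking $\mu$ rounds up with probability $p'_\mu$. So every token, with its walk taken before the replacement by twins, performs a run. We do not need independence between tokens.

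Let $\bar w'_\mu$ be the reduced weight (7) computed with $p'_\mu$. By Lemma 2, $\bar w'_\mu\ge\bar w_\mu\ge0$. We also have

$$\sum_\mu y_\mu\bar w'_\mu\le\sum_\mu z'_\mu\bar w_\mu\le\sigma\Phi(z).$$

For the first inequality, note that both sides sum the quantity $w_e+W(\text{head})-W(\text{tail})$ over the outcome arcs, weighted by $y$ after and before Step 3 respectively. Around a cancelled cycle this quantity adds up to the weight of the cycle, which is nonnegative.

At most $y_\mu$ tokens take $\mu$ in Step 4, and standard moves add reduced weight at most $\xi$ per token. For a uniformly random token, (8), (10) and (12) therefore give

$$\mathbb EZ\le Z_0+\beta+3\xi=1+4\xi .$$

By (9), $\mathbb E\max(Z,0)\le1+5\xi$. Markov's inequality yields

$$\Pr[Z\le1+\eta]\ge\frac{\eta-5\xi}{1+\eta}\ge\frac34\,\eta .$$

The event $Z\le1+\eta$ means that $w(P)+W(S_{\rm f})\le B+\eta\sigma<b+1$. Such a run is accepted and has weight at most $B+\eta\sigma$. Its token is kept unless it was stopped, its run was misleading, or it lost more than $\eta/2$ of its score. The expected fraction of kept tokens is thus at least

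$$\frac34\eta-\frac5\Lambda-\zeta-\frac6{\Lambda\eta}\ge\frac\eta2 .$$

So this fraction is at least $\eta/4$ with probability at least $\eta/4$, and with high probability one repetition achieves it. The value guarantee follows, with $\Gamma=16(D+1/\xi)/\eta$.

**Running time and representation.** Step 1 uses $\tilde O(1)$ minimum-cost flows on $\tilde O(m)$ arcs. Their costs become integers of $\tilde O(1)$ bits after clearing a common denominator, so [4] solves them in almost-linear time. Step 3 takes $O(M\log M)$ operations with dynamic trees [18].

In Step 4, store each sequence of tokens at the leaves of a balanced binary tree. Split by rank and concatenate by path copying, so that each operation creates $O(\log F)$ nodes and leaves older trees intact. A move needs $O(1)$ such operations, plus $O(1)$ for each token that rounds up. The ranks of these tokens are computed directly from $\omega$. Every token rounds up at most $J$ times, so there are $O(M+FJ)=\tilde O(m)$ operations in all.

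For each move, retain the tree of the tokens recorded on its arc and the tree of those recorded on the twin. These trees share $\tilde O(m)$ nodes, which form an acyclic structure with the tokens as leaves. It supports the operations of a compact list:

- pushing arc values down from the roots gives the total along every walk, which also implements Step 5;
- summing multipliers up from the leaves gives all arc flows;
- after counting the chosen leaves below each node, each chosen passage is reported in time $O(\log F)$.

This completes the proof of Proposition 2, and hence of Theorems 1–3. □

## 4 Conclusion

With reusable commodities, the greedy guarantee for constrained path covering can be reached in almost-linear time, for any number of commodities and any path length. One limit on the paths is kept exact and the other is relaxed by a factor $1+\epsilon$. By Proposition 1, this relaxation is unavoidable unless $(\min,+)$-convolution has a truly subquadratic algorithm. The same method approximates the column generation relaxation, and maximum flows under an exact length bound in all directed graphs.

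These results are asymptotic. The powers of $\log N$ and $1/\epsilon$ are large and grow with the number of resources. It remains to reduce them, to remove the randomization, and to handle capacities shared by many arcs.
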